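# OPTIMAL CONTROL OF SEMILINEAR HEAT EQUATIONS WITH MERELY LIPSCHITZ NONLINEARITIES: A SMOOTHNESS THRESHOLD FOR STRONG STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of a semilinear heat equation with a quadratic tracking objective. The nonlinearity is an arbitrary globally Lipschitz function on the real line and need not have one-sided derivatives. Every local minimizer is nevertheless strongly stationary, with a Fréchet superdifferential in place of the directional derivative, provided that the desired control has one time derivative and two space derivatives in $L^2_{\rm loc}$. This covers the usual Tikhonov term. For bounded desired states and continuous desired controls, the result persists under box constraints with almost any constant bounds. The regularity in time is sharp. For every modulus of continuity weaker than Lipschitz, there is a problem whose desired control, on a subcylinder, depends on time only and has this modulus, and whose unique global minimizer violates strong stationarity there.

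**Key words.** Optimal control of PDEs, Lipschitz nonlinearity, strong stationarity, Fréchet superdifferential

## 1. Introduction

Meyer and Susu [14] proved that locally optimal controls of the equation $\dot y+Ay+f(y)=Bu$ are strongly stationary if $f$ is locally Lipschitz and directionally differentiable and $B$ has dense range. For a heat equation, the decisive part of their optimality system is the inequality

$$\lambda\,v\ \ge\ p\,f'(\bar y;v)\qquad\forall\,v\in\mathbb R,\tag{1.1}$$

which links the state $\bar y$, the adjoint state $p$ and a multiplier $\lambda$ almost everywhere. They compare this system with Clarke's maximum principle [7], which gives less information but applies to more problems. In particular, Clarke needs no directional derivatives. This raises the question of the present paper: *is strong stationarity still necessary for optimality if $f$ is only Lipschitz?*

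The question makes sense because (1.1) can be written without derivatives. It says that $\lambda$ is a Fréchet supergradient of $s\mapsto p\,f(s)$ at $\bar y$. A Lipschitz function may have neither a subgradient nor a supergradient at uncountably many points. A positive answer therefore means that optimal states avoid such points almost everywhere on $\{p\neq0\}$.

We answer the question for the heat equation with a scalar, globally Lipschitz nonlinearity and the objective $\frac12\|y-y_d\|^2+\frac\alpha2\|u-u_d\|^2$. The answer depends on the smoothness of $u_d$, which plays no role in [14].

- In every open set where $\dot u_d$ and $\nabla^2u_d$ are locally square integrable, strong stationarity holds for all such $f$, in any dimension (Theorem 5.1). In particular, it always holds for the unconstrained problem with $u_d=0$.
- Where $u_d$ depends on time only, Lipschitz continuity of $u_d$ thus suffices. No weaker modulus of continuity does (Theorem 6.1). As a consequence, directional differentiability cannot be removed from the abstract theorem in [14].

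The positive result uses the quadratic structure of the objective. Raising the state by $s$ on a parabolic cylinder of radius $r$ costs about $s^2/r^4$ per unit volume, whereas a violation of strong stationarity gains about $|s|$. The gain prevails if $r^4$ is a large multiple of $|s|$. To realize it, the state must be constant up to $o(r^4)$ on the cylinder. We show that this flatness holds at almost every point where the optimal state takes a value at which $f$ is not differentiable.

We next describe related work. Adjoint inclusions with Clarke's generalized gradient are classical, see [1, 7, 17]. Strong stationarity goes back to Mignot and Puel [15]. For semilinear equations it is proved in [2, 5, 10, 14, 16], always for directionally differentiable nonlinearities. The papers [2, 10, 16] admit control constraints under constraint qualifications related to those of Wachsmuth [18]. Christof [4] treats elliptic equations with root-like cusps, for which the solution map turns out to be differentiable. Christof and Kowalczyk [6] optimize the nonlinearity itself and show that it is directionally differentiable at an optimum if the desired control is regulated. We know of no strong stationarity result for a prescribed, arbitrary Lipschitz nonlinearity, and of no counterexample. The sources of individual techniques are named where they are used.

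Section 2 fixes the setting. The flatness of states is established in Section 3. In Section 4 we construct multipliers by regularization, and Section 5 contains the main theorem. Section 6 is devoted to its sharpness. An auxiliary result is proved in Appendix A.

**Notation.** We set $Q=]0,T[\times\Omega$, write $z=(t,x)$, and denote the norm and scalar product of $L^2(Q)$ by $\|\cdot\|$ and $(\cdot,\cdot)$. The symbol $\nabla$ refers to $x$, and $C$ is a generic constant. We abbreviate $\mathcal H=\partial_t-\Delta$ and $\mathcal H^*=-\partial_t-\Delta$. The space $H^{1,2}$ consists of all $v$ with $v,\dot v,\nabla v,\nabla^2v\in L^2$. For a point $z_0=(t_0,x_0)$, which will be clear from the context, we put

$$Q_r=]t_0-r^2,t_0+r^2[\times B_r(x_0),\qquad (v)_r=\frac1{|Q_r|}\int_{Q_r}v\,dz,$$

$$|v|_r=(v^2)_r^{1/2},\qquad \operatorname{osc}_rv=|v-(v)_r|_r .$$

Lebesgue points and points of density refer to these cylinders, for which Lebesgue's differentiation theorem holds. The Fréchet superdifferential of $g:\mathbb R\to\mathbb R$ is

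$$\partial^+g(c)=\Big\{\lambda\in\mathbb R:\ \limsup_{s\to0}\frac{g(c+s)-g(c)-\lambda s}{|s|}\le0\Big\},$$

and the Fréchet subdifferential is $\partial^-g=-\partial^+(-g)$.

## 2. Setting and Preliminaries

We consider the problem

$$\left.\begin{aligned}\min\quad&J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u-u_d\|^2\\ \text{s.t.}\quad&\dot y-\Delta y+f(y)=u\ \text{ in }Q,\\ &y=0\ \text{ on }]0,T[\times\partial\Omega,\quad y(0)=0,\quad u\in U_{\rm ad}.\end{aligned}\right\}\tag{P}$$

**Assumption 2.1.**

1. *$T>0$, $\alpha>0$, $\Omega\subset\mathbb R^n$ is a bounded domain, and $y_d,u_d\in L^2(Q)$.*
2. *$f:\mathbb R\to\mathbb R$ is globally Lipschitz with constant $L$. We denote by $N$ the set of points at which $f$ is not differentiable.*
3. *Either $U_{\rm ad}=L^2(Q)$, or $U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$ with real numbers $u_a<u_b$. In the second case we require $u_a,u_b\notin f(N)$, $y_d\in L^\infty(Q)$, and continuity of $u_d$ in $Q$.*

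The set $N$ is a Borel null set, so its Lipschitz image $f(N)$ is null as well. Hence almost all bounds are admissible.

Let $\mathcal D=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}$ and $\mathbb W=H^1(]0,T[;L^2(\Omega))\cap L^2(]0,T[;\mathcal D)$. The subspaces of functions vanishing at $t=0$ and at $t=T$ are denoted by $\mathbb W_0$ and $\mathbb W_T$. We use the following standard facts, cf. [14, Section 2 and Remark 6.3].

The space $\mathbb W$ embeds compactly into $L^2(Q)$ and, by interior elliptic regularity, is contained in $H^{1,2}_{\rm loc}(Q)$. One has $(\mathcal Hy,p)=(y,\mathcal H^*p)$ for $y\in\mathbb W_0$ and $p\in\mathbb W_T$. For each $u\in L^2(Q)$ the state equation has a unique solution $S(u)\in\mathbb W_0$. The map $S$ is weakly continuous, and it is globally Lipschitz with a constant that depends on $f$ only through $L$. Consequently (P) has a solution. We write $j(u)=J(S(u),u)$ and understand local optimality in the sense of $L^2(Q)$.

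**Definition 2.2.** *A control $\bar u\in U_{\rm ad}$ with state $\bar y$ is strongly stationary if there are $p\in\mathbb W_T$ and $\lambda\in L^2(Q)$ such that*

$$-\dot p-\Delta p+\lambda=\bar y-y_d,\tag{2.1a}$$

$$(p+\alpha(\bar u-u_d),u-\bar u)\ge0\qquad\forall\,u\in U_{\rm ad},\tag{2.1b}$$

$$\lambda(z)\in\partial^+\big(p(z)f\big)(\bar y(z))\qquad\text{f.a.a. }z\in Q.\tag{2.1c}$$

For directionally differentiable $f$, condition (2.1c) is (1.1). For $f=-\max\{0,\cdot\}$ it is [14, (6.11b)]. In terms of

$$R(z,s):=p(z)\big[f(\bar y(z)+s)-f(\bar y(z))\big]-\lambda(z)s,$$

it reads $\limsup_{s\to0}R(z,s)/|s|\le0$.

**Lemma 2.3.** *Let $\bar y=S(\bar u)$, and let $p\in\mathbb W_T$ and $\lambda\in L^2(Q)$ satisfy (2.1a). For $h\in L^2(Q)$ and $\eta=S(\bar u+h)-\bar y$ one has*

$$j(\bar u+h)-j(\bar u)=(p+\alpha(\bar u-u_d),h)-\int_QR(z,\eta(z))\,dz+\tfrac12\|\eta\|^2+\tfrac\alpha2\|h\|^2.\tag{2.2}$$

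*Proof.* Expand the squares in $J$. Then insert $(\bar y-y_d,\eta)=(p,\mathcal H\eta)+(\lambda,\eta)$ and $\mathcal H\eta=h-f(\bar y+\eta)+f(\bar y)$. □

**Lemma 2.4.** *If $v\in\mathbb W$ and $Z\subset\mathbb R$ is a Borel null set, then $\dot v$, $\nabla v$ and $\nabla^2v$ vanish a.e. in $\{v\in Z\}$.*

*Proof.* The gradient of a $W^{1,1}_{\rm loc}$-function vanishes a.e. on the preimage of a Borel null set [13, Theorem 6.19]. We apply this first to $v$ as a function of $(t,x)$. Then, f.a.a. $t$, we apply it to $\partial_{x_i}v(t,\cdot)$ and the set $\{0\}$. □

## 3. Flatness of the State

This section does not use optimality. We need a parabolic version of the pointwise smoothness classes of Calderón and Zygmund [3].

**Definition 3.1.** *We write $v\in T^2(z_0)$ if there is an affine function $\pi$ of $x$ alone such that $|v-\pi|_r=O(r^2)$ as $r\searrow0$.*

By Lemma A.1, a function in $H^{1,2}_{\rm loc}(O)$ has this property at almost every point of the open set $O$.

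The next lemma adapts an idea from unique continuation. Sobolev's and Hölder's inequalities together produce a small factor at density points of a zero set, see [8].

**Lemma 3.2.** *Let $v\in H^{1,2}(Q_r)$, and let $A\subset Q_r$ be the set where $(\dot v,\nabla v)\neq0$. Then, with $C=C(n)$,*

$$\operatorname{osc}_{r/2}v\le C\Big(\frac{|A|}{|Q_r|}\Big)^{\frac1{n+1}}\big(\operatorname{osc}_rv+r^2|\mathcal Hv|_r\big).$$

*Proof.* After parabolic scaling and subtraction of a constant, we have $r=1$ and $(v)_1=0$. Define $q\in[1,2[$ by $\frac1q=\frac12+\frac1{n+1}$. The Sobolev–Poincaré inequality in $\mathbb R^{n+1}$ and Hölder's inequality yield

$$\operatorname{osc}_{1/2}v\le C\|(\dot v,\nabla v)\|_{L^q(Q_{1/2})}\le C|A|^{\frac1{n+1}}\|(\dot v,\nabla v)\|_{L^2(Q_{1/2})}.$$

By the interior $L^2$-estimate for the heat operator [12, Chapter IV], the last norm is at most $C(|v|_1+|\mathcal Hv|_1)$. □

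**Proposition 3.3 (Flatness of order four).** *Let $u\in L^2(Q)$, $y=S(u)$ and $E=\{y\in N\}$. For almost all $z_0\in E$ one has $u(z_0)=f(y(z_0))$ and the implication*

$$u\in T^2(z_0)\quad\Longrightarrow\quad|y-y(z_0)|_r=o(r^4).\tag{3.1}$$

*Proof.* By Lemma 2.4, the functions $\dot y$, $\nabla y$ and $\mathcal Hy=u-f(y)$ vanish a.e. in $E$. This gives the first assertion. Now let $z_0$ be a point of density of $E$ and a Lebesgue point of $y$ and of $(\mathcal Hy)^2$.

(i) We claim that, for $k\in\{2,4\}$,

$$|\mathcal Hy|_r=O(r^{k-2})\quad\Longrightarrow\quad|y-y(z_0)|_r=o(r^k).\tag{3.2}$$

For large $i$ put $r_i=2^{-i}$ and $a_i=r_i^{-k}\operatorname{osc}_{r_i}y$. Since $E$ has density one at $z_0$, Lemma 3.2 gives

$$a_{i+1}\le\varepsilon_i(a_i+C)\quad\text{with }\varepsilon_i\to0.$$

Hence $a_i\to0$. Moreover, $|(y)_{r_{i+1}}-(y)_{r_i}|\le C\operatorname{osc}_{r_i}y$ and $(y)_{r_i}\to y(z_0)$. Summation gives $|(y)_{r_i}-y(z_0)|=o(r_i^k)$. This proves (3.2) along the radii $r_i$, and therefore for all radii.

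(ii) We have $|\mathcal Hy|_r=O(1)$, so (3.2) yields $|y-y(z_0)|_r=o(r^2)$. Suppose that $u\in T^2(z_0)$. Since $\mathcal Hy=u-f(y)$ and $f$ is Lipschitz, there is an affine function $\pi$ with $|\mathcal Hy-\pi|_r=O(r^2)$.

Affine functions satisfy $\sup_{Q_r}|\pi|\le C|\pi|_r$. The density of $E$ thus implies $|\chi_{Q\setminus E}\pi|_r\le\frac12|\pi|_r$ for small $r$. As $\mathcal Hy=0$ a.e. in $E$, we obtain

$$|\pi|_r\le2|\chi_E\pi|_r=2|\chi_E(\pi-\mathcal Hy)|_r=O(r^2).$$

Therefore $|\mathcal Hy|_r=O(r^2)$, and (3.2) with $k=4$ completes the proof. □

## 4. Regularization

We now construct multipliers that satisfy (2.1c) wherever $f'(\bar y)$ exists. We use mollification with a penalty centred at $\bar u$, as in [1, 14, 15]. Since $f'$ may be discontinuous everywhere, convergence of the regularized states is not enough. We choose the penalty so strong that these states stay within a multiple of the mollification width of $\bar y$. The outcome is in the spirit of multiplier rules with small subdifferentials, cf. [11].

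**Proposition 4.1.** *Let $\bar u$ be a local minimizer of (P) with state $\bar y$, and let $E=\{\bar y\in N\}$. There are $p\in\mathbb W_T$ and a measurable function $a$ with $|a|\le L$ such that $p$ and $\lambda=ap$ satisfy (2.1a) and (2.1b), and $a=f'(\bar y)$ a.e. in $Q\setminus E$.*

*Proof.* (i) *The regularized problems.* Let $f_\varepsilon=f*\varphi_\varepsilon$ with a standard mollifier $\varphi$, so that $|f_\varepsilon'|\le L$ and $|f_\varepsilon-f|\le L\varepsilon$. Denote the associated solution map and reduced objective by $S_\varepsilon$ and $j_\varepsilon$. The identity $S_\varepsilon(u)=S\big(u+(f-f_\varepsilon)(S_\varepsilon(u))\big)$ gives $\|S_\varepsilon(u)-S(u)\|\le C\varepsilon$. Hence $|j_\varepsilon-j|\le C\varepsilon$ on a closed ball $\mathcal B$ around $\bar u$ in which $\bar u$ is optimal.

Fix $\delta\in]0,1]$. By the direct method,

$$j_\varepsilon(u)+\frac{\delta^2}{2\varepsilon}\|u-\bar u\|^2$$

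has a minimizer $u_\varepsilon$ in $U_{\rm ad}\cap\mathcal B$. Put $y_\varepsilon=S_\varepsilon(u_\varepsilon)$. The penalty term at $u_\varepsilon$ is at most $j_\varepsilon(\bar u)-j_\varepsilon(u_\varepsilon)\le C\varepsilon$. Thus

$$\|u_\varepsilon-\bar u\|+\|y_\varepsilon-\bar y\|\le C\varepsilon/\delta,\tag{4.1}$$

with $C$ independent of $\varepsilon$ and $\delta$. For small $\varepsilon$, the control $u_\varepsilon$ is interior to $\mathcal B$. The adjoint calculus for smooth nonlinearities and (4.1) then provide $p_\varepsilon\in\mathbb W_T$ with

$$\begin{gathered}\mathcal H^*p_\varepsilon+f_\varepsilon'(y_\varepsilon)p_\varepsilon=y_\varepsilon-y_d,\\ (p_\varepsilon+\alpha(u_\varepsilon-u_d),u-u_\varepsilon)\ge-C\delta\|u-u_\varepsilon\|\qquad\forall\,u\in U_{\rm ad}.\end{gathered}\tag{4.2}$$

(ii) *Convergence of the coefficients.* Let $c\notin N$ and $e(s)=f(c+s)-f(c)-f'(c)s=o(|s|)$. Then

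$$f_\varepsilon'(c+s)-f'(c)=\frac1\varepsilon\int_{-1}^1\varphi'(\sigma)\,e(s-\varepsilon\sigma)\,d\sigma .$$

For each $M>0$, this tends to zero as $\varepsilon\searrow0$, uniformly in $|s|\le M\varepsilon$. By (4.1), the set $\{|y_\varepsilon-\bar y|>M\varepsilon\}$ has measure at most $C(M\delta)^{-2}$. Dominated convergence gives

$$\limsup_{\varepsilon\searrow0}\|f_\varepsilon'(y_\varepsilon)-f'(\bar y)\|_{L^1(Q\setminus E)}\le C(M\delta)^{-2}.$$

Since $M$ is arbitrary, this norm tends to zero for each fixed $\delta$.

(iii) *Passage to the limit.* Take $\delta_k=1/k$. Choose $\varepsilon_k\le k^{-2}$ so small that (4.2) holds and the norm in (ii) is at most $1/k$. By (4.1), the controls and states converge to $\bar u$ and $\bar y$.

Along a subsequence, the coefficients in (4.2) converge weakly-$*$ in $L^\infty(Q)$ to a function $a$ with $|a|\le L$ and $a=f'(\bar y)$ a.e. outside $E$. The adjoint states are bounded in $\mathbb W_T$. A further subsequence converges weakly in this space and strongly in $L^2(Q)$. Passing to the limit in (4.2) yields (2.1a) and (2.1b). □

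## 5. Strong Stationarity

It remains to treat the set $E$. This set may have positive measure in a region where all level sets of $\bar y$ are null, see Example 6.6. It is therefore not enough to argue on each level set separately.

**Theorem 5.1 (Strong stationarity).** *Let Assumption 2.1 hold, and let $\bar u$ be a local minimizer of (P) with state $\bar y$. Then there are $p\in\mathbb W_T$ and $\lambda\in L^2(Q)$ satisfying (2.1a) and (2.1b) such that*

$$\lambda(z)\in\partial^+\big(p(z)f\big)(\bar y(z))$$

*for almost all $z\in Q$ with $\bar y(z)\notin N$ or $u_d\in T^2(z)$. In particular, $\bar u$ is strongly stationary if $u_d\in H^{1,2}_{\rm loc}(Q)$. If $U_{\rm ad}=L^2(Q)$, then $p$ and $\lambda$ are unique.*

*Proof.* Take $p$ and $\lambda$ from Proposition 4.1. The inclusion then holds a.e. outside $E=\{\bar y\in N\}$. Without constraints, (2.1b) determines $p$ and (2.1a) determines $\lambda$.

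Let $z_0\in E$ with $u_d\in T^2(z_0)$. After discarding a null set, we may assume that $z_0$ is a Lebesgue point of $p$ and $\lambda$, that $p\in T^2(z_0)$ by Lemma A.1, and that the assertions of Proposition 3.3 hold at $z_0$.

(i) *The constraints are inactive near $z_0$.* Suppose that bounds are present. Then $\bar u$ and $y_d$ are bounded, and the maximum principle shows that $\bar y$ and $p$ are bounded. Hence $\mathcal H^*p\in L^\infty(Q)$, and $p$ is continuous in $Q$ by interior regularity [12]. By (2.1b), $\bar u$ is the pointwise projection of $u_d-p/\alpha$ onto $[u_a,u_b]$, so it is continuous too. We work with this representative. Since $\bar u(z_0)=f(\bar y(z_0))\in f(N)$, Assumption 2.1.3 gives $u_a<\bar u(z_0)<u_b$.

With or without bounds, there is thus a neighbourhood $O$ of $z_0$ such that

$$p+\alpha(\bar u-u_d)=0\quad\text{a.e. in }O,\tag{5.1}$$

and such that $\bar u+h\in U_{\rm ad}$ for all $h$ supported in $O$ with sufficiently small supremum norm. Equation (5.1) implies $\bar u\in T^2(z_0)$. By (3.1),

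$$|\bar y-\bar y(z_0)|_r=o(r^4).\tag{5.2}$$

(ii) *Localized variations.* Fix $M>0$ and $\phi\in C_c^\infty(]-1,1[\times B_1(0))$ with $0\le\phi\le1$. For small $s\neq0$ define

$$r=(M|s|)^{1/4},\qquad\phi_r(t,x)=\phi\Big(\frac{t-t_0}{r^2},\frac{x-x_0}r\Big),$$

$$\eta=s\phi_r,\qquad h=\mathcal H\eta+f(\bar y+\eta)-f(\bar y).$$

Then $S(\bar u+h)=\bar y+\eta$. The function $h$ is supported in $Q_r$, and for $r\le1$ it satisfies

$$|h|\le C_\phi|s|r^{-2}=C_\phi(|s|/M)^{1/2},$$

where $C_\phi$ depends only on $\phi$ and $L$. For small $|s|$, the control $\bar u+h$ is therefore admissible and $j(\bar u+h)\ge j(\bar u)$. From (2.2) and (5.1) we infer

$$\frac1{|s|}\big(R(\cdot,\eta)\big)_r\le\frac{|s|}2+\frac{\alpha C_\phi^2}{2M}.\tag{5.3}$$

(iii) *Freezing the coefficients.* Put $C_0=L|p(z_0)|+|\lambda(z_0)|$. The Lipschitz continuity of $f$ gives

$$\begin{aligned}\frac{|R(z,\eta(z))-R(z_0,s)|}{|s|}\le{}&L|p(z)-p(z_0)|+|\lambda(z)-\lambda(z_0)|\\&+2L|p(z_0)|\,\frac{|\bar y(z)-\bar y(z_0)|}{|s|}+C_0\,(1-\phi_r(z)).\end{aligned}$$

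We average over $Q_r$ and let $s\to0$. The first two terms vanish in the limit because $z_0$ is a Lebesgue point. The third vanishes by (5.2), since $|s|=r^4/M$. The mean of $1-\phi_r$ is a number $\epsilon_\phi$ independent of $r$. Together with (5.3), this yields

$$\limsup_{s\to0}\frac{R(z_0,s)}{|s|}\le\frac{\alpha C_\phi^2}{2M}+C_0\,\epsilon_\phi .$$

Now let $M\to\infty$, and then choose $\phi$ with $\epsilon_\phi$ arbitrarily small. □

As in [14, Theorem 5.7], the system (2.1) excludes all first-order descent. This justifies its name in the present setting.

**Proposition 5.2 (Strong stationarity implies B-stationarity).** *If $\bar u$ is strongly stationary, then*

$$\liminf_{U_{\rm ad}\ni u\to\bar u}\frac{j(u)-j(\bar u)}{\|u-\bar u\|}\ge0.$$

*Proof.* Set $G(z,s)=\max\{R(z,s),0\}/|s|$ and $G(z,0)=0$. Then $0\le G\le L|p|+|\lambda|\in L^2(Q)$, and $G(z,\cdot)$ is continuous at zero f.a.a. $z$ by (2.1c). Dominated convergence, applied along a.e. convergent subsequences, shows that $\|G(\cdot,\eta)\|\to0$ as $\|\eta\|\to0$. For $\eta=S(u)-\bar y$ it follows that

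$$\int_QR(z,\eta)\,dz\le\|G(\cdot,\eta)\|\,\|\eta\|=o(\|u-\bar u\|).$$

The claim follows from (2.2) and (2.1b). □

For the usual Tikhonov term, the multipliers can be eliminated on $E$. What remains is a condition on the data alone. For a single kink, the identities used below appear in [16, proof of Theorem 2.5].

**Corollary 5.3.** *In the situation of Theorem 5.1 let $u_d=0$, and define the static cost*

$$\Psi_z(c)=\tfrac12(c-y_d(z))^2+\tfrac\alpha2f(c)^2.$$

*Then, f.a.a. $z\in Q$, either $f$ is differentiable at $\bar y(z)$ or $0\in\partial^-\Psi_z(\bar y(z))$.*

*Proof.* By (5.1) and Proposition 3.3 we have $p=-\alpha f(\bar y)$ a.e. in $E$. These values lie in the null set $-\alpha f(N)$. Lemma 2.4 gives $\mathcal H^*p=0$ a.e. in $E$, and hence $\lambda=\bar y-y_d$ there. Expanding the squares yields $\Psi_z(\bar y(z)+s)-\Psi_z(\bar y(z))\ge-R(z,s)$, and (2.1c) applies. □

**Remark 5.4.** Condition (2.1c) implies the inclusion $\lambda\in p\,\partial_Cf(\bar y)$ with Clarke's generalized gradient, and it can be far more restrictive. Let $f(s)=\int_0^s\chi_A$, where $A$ and its complement meet every interval in positive measure. Then $\partial_Cf\equiv[0,1]$, so Clarke's inclusion does not involve the state at all. In contrast, (2.1c) forces $\lambda=f'(\bar y)p$ wherever the derivative exists.

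**Remark 5.5.** The restriction on the bounds cannot be omitted. Take $f=-\max\{0,\cdot\}$, $[u_a,u_b]=[0,1]$, $u_d=-1$ and $y_d=\epsilon>0$. Since $\|S(u)\|_{L^1}\le C\|u\|_{L^1}$, admissible controls satisfy $j(u)-j(0)\ge(\alpha-C\epsilon)\|u\|_{L^1}$. Thus $\bar u=0$ is optimal for small $\epsilon$. Condition (2.1c) would give $-p\le\lambda\le0$. Then (2.1a) and the maximum principle yield $p\le0$, so $p=\lambda=0$. This contradicts (2.1a).

## 6. Sharpness of the Smoothness Assumption

In this section $U_{\rm ad}=L^2(Q)$, and $B$ is a ball with $\overline B\subset\Omega$. If $u_d$ is a Lipschitz function of $t$ alone in $]0,T[\times B$, then (2.1c) holds a.e. in this cylinder by Theorem 5.1. We show that no weaker modulus of continuity is sufficient.

**Theorem 6.1 (Failure below Lipschitz continuity).** *Let $T$, $\Omega$, $\alpha$ and $B$ be arbitrary. Let $\omega:]0,\infty[\to]0,\infty[$ be nondecreasing with $\omega(\delta)/\delta\to\infty$ as $\delta\searrow0$. Then there are a nondecreasing, globally Lipschitz function $f$ and data $y_d\in L^\infty(Q)$, $u_d\in C(\overline Q)$ with the following properties.*

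1. *In $]0,T[\times B$, the function $u_d$ depends only on $t$, and $|u_d(t)-u_d(t')|\le C\omega(|t-t'|)$.*
2. *Problem (P) has a unique global minimizer. For the adjoint state determined by (2.1b), the set $\partial^+(p(z)f)(\bar y(z))$ is empty on a subset of $]0,T[\times B$ of positive measure.*

### 6.1. Reduction to one dimension

Let $\mathcal V=\{\eta\in H^1(0,T):\eta(0)=0\}$. Fix a smooth function $m:[0,T]\to[0,1]$ with $m=1$ on $[0,T/2]$ and $m(T)=0$.

**Lemma 6.2.** *Let $f$ be globally Lipschitz, $w\in C^1([0,T])$ with $w(0)=0$, and $\xi\in L^\infty(0,T)$. Assume that*

$$\int_0^T\Big(m\,[f(w+\eta)-f(w)]-\xi\eta\Big)dt\ge-C\int_0^T\dot\eta^2\,dt\qquad\forall\,\eta\in\mathcal V.\tag{6.1}$$

*Then there are $\beta>0$, $y_d\in L^\infty(Q)$ and $u_d\in C(\overline Q)$ such that (P) has a unique global minimizer and, in $]0,T[\times B$,*

$$\bar y=w,\qquad p=-\beta m,\qquad u_d=\dot w+f(w)-\beta m/\alpha .$$

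*Proof.* Choose $\psi_1,\psi_2\in C_c^\infty(\Omega)$ with $0\le\psi_1\le1$, $\psi_1=1$ on $B$, and $\psi_2=1$ on $\operatorname{supp}\psi_1$. Define

$$\bar y=w\psi_2,\qquad\bar u=\mathcal H\bar y+f(\bar y),\qquad p=-\beta m\psi_1,\qquad\lambda=-\beta\xi\psi_1,$$

$$y_d=\bar y-\mathcal H^*p-\lambda,\qquad u_d=\bar u+p/\alpha .$$

Then (2.1a) and (2.1b) hold. For $h\in L^2(Q)$ let $\eta=S(\bar u+h)-\bar y$. We apply (6.1) to $\eta(\cdot,x)$ f.a.a. $x$, multiply by $\beta\psi_1(x)$ and integrate. This gives

$$-\int_QR(z,\eta)\,dz\ge-C\beta\|\dot\eta\|^2\ge-C\beta\|h\|^2,$$

with constants independent of $\beta$. For small $\beta$, (2.2) yields $j(\bar u+h)\ge j(\bar u)+\frac\alpha4\|h\|^2$ for all $h$. □

### 6.2. Construction of the counterexample

We let $w$ switch rapidly between two levels and place wells of the nonlinearity on both sides of them. A slow variation that moves one level into a well moves the other one uphill, and a fast variation is too expensive. This pattern is repeated on infinitely many scales.

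Fix a function $v:\mathbb R\to\mathbb R$ that is smooth outside $\{0,1\}$, equals $\operatorname{dist}(\cdot,\{0,1\})$ near $\{0,1\}$, equals $|s|$ for $|s|\ge5$, and satisfies

$$v(\pm3)<0,\qquad v(s)+v(s+1)\ge6\kappa|s|\quad\forall\,s\in\mathbb R\tag{6.2}$$

for some $\kappa\in]0,1]$. To obtain it, start from a nonnegative function with the first three properties and zero set $\{-3,0,1,3\}$. For this function, $v(s)+v(s+1)$ vanishes only at $s=0$, equals $2|s|$ near zero, and grows linearly. Then subtract small smooth bumps near $\pm3$. In this subsection, $L\ge1$ denotes the Lipschitz constant of $v$.

For $\theta\in]0,1[$, let $\rho:\mathbb R\to[0,1]$ be smooth and $1$-periodic with $\rho=0$ near the integers. We require that, modulo $1$, each of the sets $\{\rho=0\}$ and $\{\rho=1\}$ is an interval of length $(1-\theta)/2$. Let $A_\rho$ be the union of these two sets. Put $\xi_\rho=0$ on $A_\rho$ and $\xi_\rho=v'(\rho)$ elsewhere, and define

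$$F(t,s)=v(\rho(t)+s)-v(\rho(t))-\xi_\rho(t)s.$$

**Lemma 6.3 (Stability on one scale).** *There are $\theta_0,\Lambda>0$, depending only on $v$, such that for $\theta\le\theta_0$ and all $\zeta\in H^1(0,1)$*

$$\int_0^1\big(F(t,\zeta)+\Lambda\dot\zeta^2\big)\,dt\ge\kappa\int_{A_\rho\cap[0,1]}|\zeta|\,dt.$$

*Proof.* The function $F(t,\cdot)$ is $2L$-Lipschitz and vanishes at zero. By (6.2), for small $\theta$,

$$\int_0^1F(t,s)\,dt\ge\big(3\kappa(1-\theta)-2L\theta\big)|s|\ge2\kappa|s|.$$

Moreover, $v-|\cdot|-|\cdot-1|$ is smooth with bounded second derivative. Together with the form of $v$ near $0$ and $1$, this gives

$$F(t,s)\ge\chi_{A_\rho}(t)|s|-C_vs^2\tag{6.3}$$

with a constant $C_v>0$ depending only on $v$.

Let $M=\max|\zeta|$. If $\max\zeta-\min\zeta\le\kappa M/(2L)$, we compare $\zeta$ with one of its values of modulus $M$ and obtain $\int_0^1F(t,\zeta)\,dt\ge\kappa M$. Otherwise $M^2\le(2L/\kappa)^2\int_0^1\dot\zeta^2\,dt$, and (6.3) gives the claim with $\Lambda=C_v(2L/\kappa)^2$. □

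For an $L$-Lipschitz function $g$, a continuous function $w$ and a measurable function $\xi$ with $|\xi|\le L$, consider

$$\mathcal E(\eta)=\int_0^T\Big(\tfrac12\dot\eta^2+m\,g(w+\eta)-\xi\eta\Big)dt,\qquad\eta\in\mathcal V.$$

Minimizers exist, and comparison with $\eta=0$ bounds them in $\mathcal V$ in terms of $L$ and $T$. If $g_i\to g$ and $w_i\to w$ uniformly and $\xi_i\to\xi$ in $L^1$, then $\mathcal E_i\to\mathcal E$ uniformly on bounded sets. Weak lower semicontinuity then implies:

**(S)** Every sequence of minimizers of $\mathcal E_i$ has a subsequence that converges uniformly to a minimizer of $\mathcal E$.

We call $(g,w,\xi,P)$ a *configuration* if $g$ and $\xi$ are as above, $w$ is smooth with $w(0)=0$, the set $P\subset[0,T/2]$ is a finite union of disjoint nondegenerate compact intervals with rational endpoints, and the following two conditions hold.

**(C1)** On each component of $P$ we have $\xi=0$, and $w$ equals a constant $c$, called a *level*. Moreover, $g=|\cdot-c|$ near $c$.

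**(C2)** Every minimizer of $\mathcal E$ vanishes on $P$.

**Lemma 6.4 (Refinement).** *For every configuration $(g,w,\xi,P)$ and every $\gamma>0$ there are $\tau\in]0,\gamma]$ and a configuration $(\tilde g,\tilde w,\tilde\xi,\tilde P)$ such that:*

1. *$\tilde P\subset P$, $|P\setminus\tilde P|\le\gamma$ and $\|\tilde\xi-\xi\|_{L^1}\le\gamma$.*
2. *$0\le\tilde w-w\le\tau$, and the derivative of $\tilde w-w$ vanishes at $0$ and has the modulus of continuity $\gamma\omega$.*
3. *$\tilde g(c+s)=\tau v(s/\tau)$ for $|s|\le5\tau$ and every level $c$ of the given configuration. Elsewhere, and in particular on $\{g<0\}$, one has $\tilde g=g$.*

*Proof.* (i) *Definition.* Choose $d>0$ such that the intervals $[c-2d,c+2d]$ around distinct levels are disjoint and $g=|\cdot-c|$ on each of them. Let $\ell>0$ be such that all endpoints of $P$ are integer multiples of $\ell$, and such that $\tau:=2\Lambda\ell^2\le\min\{\gamma,d/5\}$. There are arbitrarily small numbers $\ell$ of this kind. Define $\tilde g$ by item 3, and set

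$$\tilde w=w+\tau\chi_P\,\rho(\cdot/\ell),\qquad\tilde\xi=\xi+\chi_P\,\xi_\rho(\cdot/\ell),\qquad A=P\cap\ell A_\rho .$$

Then $\tilde g$ is $L$-Lipschitz, $\tilde w$ is smooth, and $|\tilde\xi|\le L$. Furthermore,

$$\|\tilde g-g\|_\infty\le C\tau,\qquad0\le\tilde w-w\le\tau,\qquad\|\tilde\xi-\xi\|_{L^1}\le L\theta T.\tag{6.4}$$

(ii) *Choice of the parameters.* Let $\nu$ be the number of components of $P$. Fix $\delta>0$ such that $6\nu\delta\le\gamma$ and every component has length at least $6\delta$. Put $C_1=\frac13\big(\kappa/(4L+2)\big)^{2/3}$, and fix $\epsilon\in]0,d]$ with

$$2\epsilon\le\delta^2,\qquad(\epsilon T)^{1/3}<C_1\delta/2.\tag{6.5}$$

By (6.4), (S) and (C2), every minimizer $\eta$ of the new functional satisfies $|\eta|\le\epsilon$ on $P$ whenever $\theta$ and $\ell$ are both below some threshold. Fix such a $\theta\le\theta_0$ with $\theta T\le\min\{\delta/2,\gamma/L\}$, and fix $\rho$.

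The derivative of $\tilde w-w$ is $2\Lambda\ell\,\chi_P\,\rho'(\cdot/\ell)$. Over a time $\sigma$ it changes by at most $C_\rho\min\{\sigma,\ell\}$, with $C_\rho$ independent of $\ell$. We finally take $\ell$ so small that, in addition, $C_\rho\sigma\le\gamma\omega(\sigma)$ for all $\sigma\le\ell$. Since $\omega$ is nondecreasing, item 2 follows.

(iii) *Minimizers vanish on most of $A$.* We use the energy method for dead cores, cf. [9]. Let $I=[t_*-r_0,t_*+r_0]$ be a component of $P$. For $t\in I$ and $|s|\le d$ we have

$$\tilde g(\tilde w(t)+s)-\tilde g(\tilde w(t))-\tilde\xi(t)s=\tau F(t/\ell,s/\tau)=:F_\ell(t,s).$$

Rescaling Lemma 6.3 with $\tau=2\Lambda\ell^2$ and summing over the periods gives

$$\int_I\big(F_\ell(t,\zeta)+\tfrac12\dot\zeta^2\big)\,dt\ge\kappa\int_{A\cap I}|\zeta|\,dt\qquad\forall\,\zeta\in H^1(I).\tag{6.6}$$

Let $\eta$ be a minimizer of the new functional. For $r\in[r_0-2\delta,r_0-\delta]$ put

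$$I_r=[t_*-r,t_*+r],\qquad b(r)=|\eta(t_*-r)|+|\eta(t_*+r)|,\qquad e(r)=\int_{A\cap I_r}|\eta|\,dt.$$

Note that $\sqrt{b(r)}\le\delta\le r$. Consider a linear ramp joining one of the two boundary values $\eta(t_*\pm r)$ to zero in time $\sqrt{b(r)}$. The integral of $|F_\ell|+\frac12\dot\zeta^2$ over such a ramp is at most $(L+\frac12)b(r)^{3/2}$.

Replace $\eta$ in $I_r$ by two inward ramps with zero in between. The minimality of $\eta$ yields

$$\int_{I_r}\big(F_\ell(t,\eta)+\tfrac12\dot\eta^2\big)\,dt\le(2L+1)\,b(r)^{3/2}.$$

Next extend $\eta|_{I_r}$ to $I$ by two outward ramps and zero, and apply (6.6). We arrive at

$$\kappa\,e(r)\le(4L+2)\,b(r)^{3/2}.$$

The function $e$ is nondecreasing and Lipschitz, and $e'(r)=b(r)$ for almost all $r$ with $t_*\pm r\in A$. These $r$ form a set of measure at least $\delta-\theta T\ge\delta/2$. If $e(r_0-2\delta)>0$, then $(e^{1/3})'\ge C_1$ a.e. on this set. Since $e\le\epsilon T$, this contradicts (6.5). Hence $\eta=0$ a.e. in $A\cap I_{r_0-2\delta}$.

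The union of the sets $A\cap I_{r_0-2\delta}$ consists of finitely many intervals. It misses a subset of $P$ of measure at most $4\nu\delta+\delta/2<\gamma$. We obtain $\tilde P$ by discarding degenerate intervals and slightly shrinking the others to rational endpoints. Then item 1 and (C2) hold. The new levels have the form $c$ or $c+\tau$, so (C1) follows from the shape of $v$ near $0$ and $1$. □

*Proof of Theorem 6.1.* (i) *The limit configuration.* Start with $g_0=|\cdot|$, $w_0=\xi_0=0$ and a compact interval $P_0\subset[0,T/2]$ with distinct rational endpoints. The only minimizer is zero, so this is a configuration. Apply Lemma 6.4 repeatedly, with $\gamma_k\le2^{-k-1}|P_0|$ and $\gamma_{k+1}\le\tau_k/2$ for $k\ge1$.

The set $K=\bigcap_kP_k$ has positive measure. We have $g_k\to g$ uniformly, $\xi_k\to\xi_\infty$ in $L^1$ and $w_k\to w_\infty$ in $C^1$, and $\dot w_\infty$ has the modulus $C\omega$. By (S) and (C2), the limit functional has a minimizer $\bar\eta$ that vanishes on $K$. With $w=w_\infty+\bar\eta$, its minimality reads

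$$\int_0^T\Big(\tfrac12\dot\eta^2+\dot{\bar\eta}\,\dot\eta+m\,[g(w+\eta)-g(w)]-\xi_\infty\eta\Big)dt\ge0\qquad\forall\,\eta\in\mathcal V.\tag{6.7}$$

Replacing $\eta$ by $\pm\sigma\eta$ and letting $\sigma\searrow0$ shows that $|\int\dot{\bar\eta}\,\dot\eta\,dt|\le2L\|\eta\|_{L^1}$. Hence there is $q\in L^\infty(0,T)$ with $\int\dot{\bar\eta}\,\dot\eta\,dt=-\int q\eta\,dt$ for all $\eta\in\mathcal V$. In particular $\dot{\bar\eta}$ is Lipschitz.

Set $f(s)=g(s)+Ls$, which is nondecreasing. Then (6.7) is (6.1) with $\xi=\xi_\infty+q+Lm$. Lemma 6.2 provides the data and a unique global minimizer. Assertion 1 holds because $\delta\le C\omega(\delta)$ for $\delta\le T$.

(ii) *There are no subgradients.* Let $t\in K$, $c_k=w_k(t)$ and $c=w(t)=\lim_kc_k$. Since $g_k(c_k)=0$, we have $g(c)=0$. Moreover $0\le c-c_{k-1}\le2\tau_k$. Negative values of $g_k$ are never changed at later steps. The points $s_k^\pm=c_{k-1}\pm3\tau_k$ therefore satisfy

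$$\tau_k\le\pm(s_k^\pm-c)\le5\tau_k,\qquad g(s_k^\pm)=\tau_k\,v(\pm3)<0.$$

An element of $\partial^-g(c)$ would be negative because of the points $s_k^+$, and positive because of the points $s_k^-$. Thus $\partial^-g(c)$ and $\partial^-f(c)$ are empty. On $K\times B$ we have $\bar y=w$ and $p=-\beta$, so $\partial^+(pf)(\bar y)=-\beta\,\partial^-f(w)=\emptyset$ there. □

**Remark 6.5.** With $X=Y=U=L^2(\Omega)$ and $r=2$, this example satisfies the hypotheses of [14, Theorem 5.3] except for those on the directional derivative of $f$. Inequality (5.2b) of that theorem, read with the upper limit of the difference quotients, fails for $t\in K$. To see this, extend it to $L^2(\Omega)$ by density and test with $\pm\chi_B$. The example also shows that the converse of Proposition 5.2 is false for Lipschitz nonlinearities. We do not address whether two space derivatives of $u_d$ are necessary.

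### 6.3. An example at the threshold

Finally, we show that the case treated in the proof of Theorem 5.1 does occur. Even where $u_d$ is Lipschitz, an optimal state without plateaus can lie, on a set of positive measure, at points where $f$ is not directionally differentiable.

**Example 6.6.** Let $\Gamma\subset[0,1]$ be the Cantor set obtained by keeping the two outer eighths at each step, and let $\mu$ be its natural probability measure. Put $f=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$. On at least one side of each $c\in\Gamma$, both points of $\Gamma$ and gaps of length comparable to their distance from $c$ accumulate. So $f$ is not directionally differentiable at any point of $\Gamma$.

Since $\sum_k2^k8^{-k/2}<\infty$, the function

$$\Theta(s)=\mu([0,s])+\int_0^s(2f)^{-1/2}\,d\sigma$$

is an increasing homeomorphism of $[0,\infty[$. Its inverse $w$ is Lipschitz, $|w^{-1}(\Gamma)|=1$, and $\dot w=\sqrt{2f(w)}$ a.e. The right-hand side is continuous, vanishes on $w^{-1}(\Gamma)$, and is $1$-Lipschitz on each complementary interval, where its derivative is $f'(w)$. Hence $\dot w$ is Lipschitz.

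Let $T=2\Theta(3)$ and $G'=\sqrt{2f}$. Every $y\in\mathcal V$ satisfies $\frac12\dot y^2+f(y)\ge\frac d{dt}G(y)$, with equality for $y=w$. We insert $y=w+\eta$, subtract the equality, and integrate by parts. With $s=\eta(T/2)$ this gives

$$\int_0^{T/2}\Big(\tfrac12\dot\eta^2+f(w+\eta)-f(w)-\ddot w\eta\Big)dt\ge G(3+s)-G(3)-G'(3)s\ge-Cs^2 .$$

For $t\ge T/2$ we have $w\ge3$, so $\ddot w=0$ and $f(w+\eta)-f(w)\ge-\eta^2$. Thus (6.1) holds with $\xi=\ddot w$. Lemma 6.2 yields a problem for which, in $]0,T[\times B$, the desired control is Lipschitz, all level sets of the optimal state are null, and $\{\bar y\in\Gamma\}$ has measure $|B|$.

## Appendix A. Pointwise Expansions of Sobolev Functions

The following parabolic counterpart of a result in [3] is well known. We include the short proof.

**Lemma A.1.** *If $O\subset Q$ is open and $v\in H^{1,2}_{\rm loc}(O)$, then $v\in T^2(z_0)$ f.a.a. $z_0\in O$.*

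*Proof.* On the unit cylinder, $H^{1,2}$ embeds compactly into $L^2$, and $|v|_1+|\dot v|_1+|\nabla^2v|_1$ is an equivalent norm. The functions with $\dot v=0$ and $\nabla^2v=0$ are the affine functions of $x$. The usual compactness argument and scaling therefore provide affine functions $\pi_r$ of $x$ with

$$|v-\pi_r|_r\le Cr^2\big(|\dot v|_r+|\nabla^2v|_r\big).$$

At a Lebesgue point $z_0$ of $\dot v^2+|\nabla^2v|^2$, the right-hand side is $O(r^2)$. It follows that $|\pi_r-\pi_{r/2}|_{r/2}=O(r^2)$. The values of $\pi_r$ and $\pi_{r/2}$ at $x_0$ thus differ by $O(r^2)$, and their gradients differ by $O(r)$. Along dyadic radii, $\pi_r$ converges to an affine function $\pi$ with $|\pi-\pi_r|_r=O(r^2)$. Hence $|v-\pi|_r=O(r^2)$ for dyadic radii, and so for all small $r$. □
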